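# RECURRENCE, TRANSIENCE, AND THE ASYMPTOTIC COST OF ESTIMATING A FAMILY OF BAYES FACTORS IN REGULAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A family of Bayes factors indexed by a $d$-dimensional hyperparameter can be estimated by reweighting draws from finitely many posteriors. Doss (2010) proposed computing the Bayes factors among those posteriors in advance. We ask how much variance exact knowledge of them saves. We assume independent draws and a regular, locally asymptotically normal family of posteriors with information of order $M$, and we let the Monte Carlo sample size tend to infinity before $M$ does. For designs with a continuous positive density and spacing $o(M^{-1/2})$, and without control variates, the saving is a factor of order $M^{1/2}$ if $d=1$, is asymptotic to $2\log M$ if $d=2$, and converges to $\zeta(d/2)/(1-2^{-d/2})$ if $d\ge3$. For a compact convex set of hyperparameters, we then find, with its constant, the smallest worst-case variance of the log Bayes factors when none is known in advance. It is attained asymptotically by spreading the draws according to the Jeffreys density, and sequential procedures that treat the likelihood as unknown cannot improve on it. For $d\ge2$ the same allocation asymptotically minimizes the expected maximum error of the standard estimate over a fine grid.

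*Key words and phrases:* Bayes factors, importance sampling, Jeffreys density, minimax design, random walk.

## 1. Introduction

Let $\ell(\theta)$ be a likelihood and let $\{\nu_h\}$ be a family of positive prior densities indexed by $h\in\mathbb R^d$. Write $m_h=\int\ell\nu_h$ for the marginal likelihood and $p_h=\ell\nu_h/m_h$ for the posterior. To compare the priors as $h$ ranges over a set $\mathcal H$, one needs the Bayes factors $B(h,h')=m_h/m_{h'}$.

A *design* consists of skeleton points $h_1,\dots,h_k$ and positive proportions $a_1,\dots,a_k$ summing to one. We take $n_l=a_ln$ independent draws $\theta_i^{(l)}$ from each $p_{h_l}$, ignoring rounding, and form

$$\hat m_h=\sum_{l=1}^k\sum_{i=1}^{n_l}\frac{\nu_h(\theta_i^{(l)})}{\sum_{s=1}^k n_s\nu_{h_s}(\theta_i^{(l)})/c_s}.\tag{1.1}$$

The estimate of $\log B(h,h')$ is $\log(\hat m_h/\hat m_{h'})$. There are two ways to supply the constants $c_s$.

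The *one-stage* estimate (Vardi (1985), Kong, McCullagh, Meng, Nicolae and Tan (2003)) solves the equations $c_s=\hat m_{h_s}$. We denote its asymptotic variance by $\rho^2(h,h')$. The *two-stage* estimate of Doss (2010) uses $c_s=m_{h_s}/m_{h_1}$, obtained from preliminary runs so long that these ratios are treated as exact. We denote its asymptotic variance by $\tau^2(h,h')$.

The ratio $\rho^2/\tau^2$ measures what the preliminary runs buy. Doss motivates his method with an example, having one hyperparameter, in which the corresponding ratio is at least five. Buta and Doss (2011) report substantial savings in all the examples they tried. It is natural to ask what determines the ratio, and whether it keeps growing as the family becomes larger.

By a large family we mean one containing many distinguishable posteriors. An example is the meta-analysis model

$$Y_j\mid\psi_j\overset{\text{indep}}{\sim}\mathcal N(\psi_j,\sigma_j^2),\qquad \psi_j\overset{\text{i.i.d.}}{\sim}t_{v,\mu,\omega},\qquad j=1,\dots,M.\tag{1.2}$$

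Here $\theta=(\psi_1,\dots,\psi_M)$, and $h$ consists of one, two, or all three of the degrees of freedom $v$, location $\mu$ and scale $\omega$. Two posteriors overlap appreciably only if their hyperparameters are within order $M^{-1/2}$ of each other, so the family has about $M^{d/2}$ distinguishable members.

Under the regularity conditions of Section 2.2, and for finely spaced designs, we show that the answer follows Pólya's theorem on random walks. The ratio is unbounded in $M$ for $d\le2$. For $d\ge3$ it converges to a constant that depends only on $d$ and is less than $4.05$.

The analysis also solves an asymptotic version of the minimax design problem raised by Buta and Doss (2011), with independent draws, errors on the log scale, and no limit on $k$. A single log Bayes factor can be estimated with variance of order $M/n$ (Gelman and Meng (1998)). For the whole family, the best worst-case variance is of order $M/n$ when $d=1$, $M\log M/n$ when $d=2$, and $M^{d/2}/n$ when $d\ge3$. We find the constant in each case.

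Section 2 states the results. Section 3 applies them to (1.2) and to exponential families of priors. Section 4 discusses related work and limitations, and the proofs are in the Appendix.

## 2. The Cost of Estimating the Family

### 2.1. The two variances and a random walk

Write $E_h$ and $\mathrm{Var}_h$ for mean and variance under $p_h$. Let $\bar p=\sum_la_lp_{h_l}$ and $w_h=p_h/\bar p$. Inner products and norms of functions of $\theta$ are taken with respect to $\bar p$. We consider only designs for which $\|w_h\|_2<\infty$ for all $h\in\mathcal H$. Define

$$Tf=\sum_{l}a_l(E_{h_l}f)\,w_{h_l},\qquad \mathcal E(f)=\sum_la_l\mathrm{Var}_{h_l}f=\langle f,(I-T)f\rangle .$$

The operator $T$ is the transition operator of a Gibbs sampler. From $\theta$, this sampler selects $l$ with probability $a_lw_{h_l}(\theta)$ and then draws a new $\theta$ from $p_{h_l}$. The following lemma restates known variance formulas in the form we need.

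**Lemma 1.** *Let $w=w_h-w_{h'}$ and $r_t=\langle w,T^tw\rangle$. Then*

$$\tau^2(h,h')=r_0-r_1,\qquad \rho^2(h,h')=\sum_{t=0}^\infty r_t=\sup_f\frac{(E_hf-E_{h'}f)^2}{\mathcal E(f)},\tag{2.1}$$

*where the supremum is over nonconstant $f\in L^2(\bar p)$. For finitely many pairs $(h,h')$, the one-stage errors multiplied by $n^{1/2}$ converge jointly in distribution to the increments $\mathbb G(h)-\mathbb G(h')$ of a centered Gaussian process.*

In a large family, the skeleton points selected by the sampler perform a random walk with small steps, and $r_t$ behaves like a return density. The two-stage variance involves only the first two terms, whereas the one-stage variance involves all of them.

### 2.2. The gain from the preliminary stage

The model now depends on an index $M\to\infty$. Let $\mathcal H$ and $\mathcal K$ be compact convex subsets of $\mathbb R^d$ with nonempty interiors, with $\mathcal H$ in the interior of $\mathcal K$. Skeleton points may be placed anywhere in $\mathcal K$.

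We assume that there are a continuous positive definite matrix function $G$ on $\mathcal K$ and a statistic $\hat h=\hat h(\theta)$ with the following properties. Put $Z_s=M^{1/2}G(s)^{1/2}(\hat h-s)$. For all sequences $s=s_M$ and $s'=s_M'$ in $\mathcal K$ such that $u=M^{1/2}G(s)^{1/2}(s'-s)$ is bounded, we require that, under $p_s$,

A1 $\quad Z_s\xrightarrow{d}\mathcal N(0,I)$, and $\limsup E_s|Z_s|^q<\infty$ for every $q>0$.

A2 $\quad\log(p_{s'}/p_s)=u^\top Z_s-|u|^2/2+o_P(1)$.

A3 $\quad\limsup E_s(p_{s'}/p_s)^3<\infty$.

These are familiar properties of regular parametric models, with $\theta$ in the role of the data, $h$ in the role of the parameter, and $MG(h)$ in the role of the Fisher information. The statistic $\hat h$ is used only in the proofs.

Let $\mathcal K_0\subset\mathcal K$ be compact and convex with $\mathcal H$ in its interior, and let $\xi$ be a continuous positive probability density on $\mathcal K_0$. Partition $\mathcal K_0$ into finitely many cells of maximal diameter $o(M^{-1/2})$, put one skeleton point in each cell, and give it the $\xi$-probability of the cell. We call the resulting sequence of designs *dense with density $\xi$*. Define

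$$\lambda(h)=\frac{\{\det G(h)\}^{1/2}}{\xi(h)},\qquad \Lambda=\lambda(h)+\lambda(h').$$

Below, $\zeta$ is the Riemann zeta function.

**Theorem 1.** *Assume A1–A3, and let the designs be dense with density $\xi$. For fixed distinct $h,h'\in\mathcal H$, as $M\to\infty$,*

$$\tau^2(h,h')\sim(1-2^{-d/2})\,\Lambda\Big(\frac M{4\pi}\Big)^{d/2}\tag{2.2}$$

*and*

$$\rho^2(h,h')\sim\begin{cases}M\,\big|\int_h^{h'}G/\xi\,\big|,&d=1,\\[3pt] \Lambda\,\dfrac{M}{4\pi}\log M,&d=2,\\[6pt] \zeta(d/2)\,\Lambda\Big(\dfrac M{4\pi}\Big)^{d/2},&d\ge3.\end{cases}\tag{2.3}$$

*Hence $\rho^2/\tau^2$ is of exact order $M^{1/2}$ if $d=1$, is asymptotic to $2\log M$ if $d=2$, and converges to $\zeta(d/2)/(1-2^{-d/2})$ if $d\ge3$.*

For $d\ge2$, the leading term of the gain does not depend on the model, on $\xi$, or on the two priors being compared.

### 2.3. Choice of the design

Let $V=\int_{\mathcal H}(\det G)^{1/2}$, let $V_0$ be the same integral over $\mathcal K_0$, and set

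$$C_M=\begin{cases}V^2M,&d=1,\\ (2\pi)^{-1}VM\log M,&d=2,\\ 2\zeta(d/2)\,V\{M/(4\pi)\}^{d/2},&d\ge3.\end{cases}$$

A *Jeffreys design* is a dense design with $\xi=(\det G)^{1/2}/V_0$. This is the Jeffreys density of the family of posteriors. Taking $\mathcal K_0$ close to $\mathcal H$ makes $V_0/V$ arbitrarily close to one.

We also consider *sequential procedures*. Such a procedure chooses $s_i\in\mathcal K$ in the light of its earlier draws and receives a fresh draw from $p_{s_i}$. After $n$ draws in all, it reports estimates $\hat b(h,h')$ of the log Bayes factors. This class includes two-stage schemes, with or without control variates, when the draws of both stages are counted.

The estimate (1.1) never evaluates the likelihood. We therefore ask a procedure to work for all likelihoods $\ell e^g$, where $g$ is small and unknown, and we define

$$R_M=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\text{procedures}}\ \sup_{\|g\|_\infty\le\delta}\ \sup_{h,h'\in\mathcal H}nE^{g}\{\hat b(h,h')-\log B^{g}(h,h')\}^2 .$$

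The superscript indicates that the likelihood is $\ell e^g$.

**Theorem 2.** *Assume A1–A3.*

(a) *We have $\inf_{\rm designs}\sup_{h,h'\in\mathcal H}\rho^2(h,h')\sim C_M$. For Jeffreys designs the supremum is at most $\{V_0/V+o(1)\}C_M$.*

(b) *We have $R_M\ge\{1-o(1)\}C_M$.*

(c) *If $d\ge2$ and $h'$ is held at a fixed baseline in $\mathcal H$, then the infimum in* (a) *is asymptotic to $C_M/2$, and* (b) *holds with $C_M/2$ in place of $C_M$.*

When the whole surface is plotted, the largest error on the plot also matters. Let $\mathcal G=\mathcal H\cap\gamma\mathbb Z^d$ be an evaluation grid with $\gamma=o(M^{-1/2})$ and $\log(1/\gamma)\sim\frac12\log M$. With $\mathbb G$ as in Lemma 1, put

$$W=E\max_{h,h'\in\mathcal G}|\mathbb G(h)-\mathbb G(h')|.$$

**Theorem 3.** *Assume A1–A3 and $d\ge2$. Then $\inf_{\rm designs}W^2\sim2d\,C_M\log M$. For Jeffreys designs, $W^2\le\{V_0/V+o(1)\}\,2d\,C_M\log M$.*

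For two hyperparameters, the best value of $W$ is thus asymptotic to $(2VM/\pi)^{1/2}\log M$.

## 3. Illustration

We give two classes of models to which the theorems apply. The first allows the components of $\theta$ to be dependent. Let $\mathcal K^+$ be a compact convex neighborhood of $\mathcal K$ in the interior of the hyperparameter space.

**Proposition 1.** *Conditions A1–A3 hold in each of the following cases.*

(a) *The prior is proportional to $e^{h^\top U(\theta)}\nu(\theta)$, and $A(h)=\log\int e^{h^\top U}\ell\nu$ satisfies $M^{-1}\nabla^2A\to G$ uniformly on $\mathcal K^+$, with $G$ continuous and positive definite.*

(b) *The model is* (1.2), *$h$ consists of any $d$ of the three parameters $v,\mu,\omega$ with the others fixed, the $\sigma_j$ are bounded away from $0$ and $\infty$, and the empirical distribution of the pairs $(y_j,\sigma_j)$ converges weakly to a probability distribution.*

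Model (1.2) exhibits all three regimes. If only $v$ varies, the gain from the preliminary stage grows like the square root of the number of studies. If $(v,\omega)$ varies, it grows like $2\log M$. If $\mu$ varies too, it converges to about $4.04$.

**Table 1.** Asymptotic value of $\rho^2/\tau^2$ for dense designs, from Theorem 1.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| Gain | order $M^{1/2}$ | $2\log M$ | 4.04 | 2.19 | 1.63 | 1.37 | 1.07 |

**Remarks on Variants of the Estimate**

- When the baseline is a fixed skeleton point $h_1\in\mathcal H$, Doss estimates $B(h,h_1)$ by $\hat m_h$ itself. By Lemma 2 below, (2.2) then holds with $\lambda(h)$ in place of $\Lambda$. For a Jeffreys design this doubles the gain.

- Doss also uses control variates. These replace $w_h$ by its residual after projection on the span of the $w_{h_l}$. For a dense design, let $h_l$ be the skeleton point in the cell of $h$, and put $e=w_h-w_{h_l}$. The relative variance is at most $\|e\|_2^2\le\|e\|_1^{1/2}\|e\|_3^{3/2}$, which is $o(M^{d/2})$ by A2 and (A.1) below. So for $d\ge3$ it is the control variates that make an unbounded gain possible.

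- Suppose the samples are independent stationary Markov chains whose transition operators $P$ have norm at most $\beta<1$ on mean-zero functions, uniformly in $l$ and $M$. The long-run variance of $f=(I-P)g$ is $\|g\|^2-\|Pg\|^2$, with norms taken under the invariant distribution. This is within a factor $(1+\beta)/(1-\beta)$ of $\|f\|^2$. The linearization that proves Lemma 1 is unchanged (see Doss and Tan (2014) for root-$n$ consistency). Hence the orders of magnitude in Theorem 1 persist, although the constants need not.

## 4. Discussion

The large-sample theory of the one-stage estimate for a fixed design is due to Gill, Vardi and Wellner (1988); see also Tan (2004). Micaletto (2026) expresses its variance at skeleton points through an effective resistance. He proves finite-sample bounds and a local minimax lower bound, up to constants, for a given design, and he evaluates the resistance along annealing paths. Lemma 1 is a version of these variance formulas. The contribution here is their sharp evaluation over multidimensional families and their optimization over designs.

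The contrast between dimensions one, two and three goes back to Pólya (1921). Barooah and Hespanha (2009) found the corresponding orders of growth for estimation from noisy differences on a given graph. Our upper bounds use the method of random paths (Lyons and Peres (2016)). The planar case of Theorem 3 uses a comparison with a branching random walk, an idea from the study of the Gaussian free field (Bolthausen, Deuschel and Giacomin (2001)). Here the comparison has to hold for every design, however irregular.

For one Bayes factor, spacing the draws by Fisher length is the optimal rule for path sampling (Gelman and Meng (1998)), so the value $V^2M$ for $d=1$ is the expected one. Lindahl, Lidmar and Hess (2018) proposed sampling multidimensional free energy surfaces according to a Riemannian volume. Theorems 2 and 3 give a precise sense in which a rule of this kind is optimal. Roy and Evangelou (2019) choose skeleton points by numerical search. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) prove consistency on dense grids for a related estimate and propose an iterative allocation. Beh and Morio (2026) treat a minimax problem for finitely many targets in which the importance density is unrestricted. To our knowledge, the gain in Theorem 1 and the minimax constants for $d\ge2$ are new.

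The results have several limitations. They concern limits as $n\to\infty$ and then $M\to\infty$, and they count draws rather than computer time. Every coordinate of $h$ must carry information of order $M$, which excludes hyperparameters governing only a fixed number of components of $\theta$, such as the gamma parameters in Doss's illustration. Finally, Theorem 2(b) treats the likelihood as unknown. A method that exploits special structure, such as the factorization of (1.2) over studies, is not subject to that bound.

## Appendix: Proofs

Put $\varepsilon=M^{-1/2}$, $L=\log(1/\varepsilon)$ and $|z|_x=\{z^\top G(x)z\}^{1/2}$. Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $Z$ have this density. The letters $c$ and $C$ denote positive constants not depending on $M$, and inequalities are asserted for large $M$. A quantity is *negligible* if it is $O(\varepsilon^q)$ for every $q$. Since A1–A3 hold along all sequences, they hold uniformly for $s\in\mathcal K$ and bounded $u$.

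### A.1. Proof of Lemma 1

Let $\mathbb P_n$ denote the average over the pooled sample, and let $\mathbb D_nf=\mathbb P_nf-\langle f,1\rangle$. Then $n^{1/2}\mathbb D_nf\xrightarrow d\mathcal N(0,\mathcal E(f))$. The two-stage error is $\log\mathbb P_nw_h-\log\mathbb P_nw_{h'}=\mathbb D_nw+o_P(n^{-1/2})$, so $\tau^2=\mathcal E(w)=r_0-r_1$.

For positive densities, the one-stage equations determine the ratios $c_l/c_1$, and these are root-$n$ consistent (Gill et al. (1988)). We may thus write $c_l=m_{h_l}e^{\delta_l}$ with $\delta_l=O_P(n^{-1/2})$. Then

$$\frac{\hat m_h}{m_h}=\mathbb P_n\frac{w_h}{\sum_la_lw_{h_l}e^{-\delta_l}}.$$

Let $\Gamma=\sum_la_l\delta_lw_{h_l}$ and $\mathbb Lf=\mathbb D_nf+\langle f,\Gamma\rangle$. Since $\sum_la_lw_{h_l}=1$, Taylor expansion and the law of large numbers give $\log(\hat m_h/m_h)=\mathbb Lw_h+o_P(n^{-1/2})$. Taking $h=h_l$ gives $\delta_l=\mathbb Lw_{h_l}+o_P(n^{-1/2})$. It follows that $\mathbb LTf=\langle f,\Gamma\rangle+o_P(n^{-1/2})$, and hence

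$$\mathbb L(I-T)f=\mathbb D_nf+o_P(n^{-1/2}).$$

The operator $T$ is self-adjoint and of finite rank, with spectrum in $[0,1]$, and $\mathcal E(f)=0$ only for constant $f$. So $I-T$ is invertible on the mean-zero functions, and the one-stage error is $\mathbb D_n(I-T)^{-1}w+o_P(n^{-1/2})$. This gives joint normality and $\rho^2=\langle w,(I-T)^{-1}w\rangle$. The Neumann series and the Cauchy–Schwarz inequality give the two forms in (2.1). $\square$

### A.2. Two lemmas on dense designs

For a dense design, let $s(x)$ be the skeleton point in the cell containing $x$, so that $\bar p=\int\xi(x)p_{s(x)}\,dx$. For $h$ in or near $\mathcal H$, $\bar p$ is at least $c\varepsilon^d$ times the average of $p_{s(x)}$ over $|x-h|\le\varepsilon$. Jensen's inequality and A3 give

$$\|w_h\|_3^3=\int p_h^3/\bar p^{\,2}\le C\varepsilon^{-2d}.\tag{A.1}$$

In particular, dense designs satisfy $\|w_h\|_2<\infty$.

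**Lemma 2.** *Fix an integer $t\ge0$. Uniformly in $h\in\mathcal H$,*

$$\varepsilon^d\langle w_h,T^tw_h\rangle\to\lambda(h)\{4\pi(t+1)\}^{-d/2}.$$

*For fixed $h\ne h'$ in $\mathcal H$, $\varepsilon^d\langle w_{h'},T^tw_h\rangle\to0$.*

**Proof.** Let $h=h_M$ be any sequence in $\mathcal H$. For $x=h+\varepsilon G(h)^{-1/2}u$, put

$$\Psi(u)=\frac{\xi(x)p_{s(x)}(\theta)}{\xi(h)p_h(\theta)},$$

with $\Psi(u)=0$ if $x\notin\mathcal K_0$. We claim that, in $p_h$-probability,

$$\int\big|\Psi(u)-e^{u^\top Z_h-|u|^2/2}\big|\,du\to0.\tag{A.2}$$

Fix $b$ and take the expectation of the integrand on the event $|Z_h|\le b$. For each $u$ it tends to zero by A2, with uniform integrability supplied by A3. It is bounded by

$$CP_{s(x)}(|Z_h|\le b)+e^{b|u|-|u|^2/2}\le C_b(1+|u|)^{-d-1},$$

by A1. Dominated convergence and the tightness of $Z_h$ prove (A.2).

Now $\bar p/p_h=\varepsilon^d\lambda(h)^{-1}\int\Psi$, and $\int e^{u^\top z-|u|^2/2}du=1/\phi(z)$. Therefore, under $p_h$,

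$$\varepsilon^dw_h=\lambda(h)\phi(Z_h)+o_P(1).\tag{A.3}$$

Let $\theta_0\sim p_h$. Given $\theta_t$, draw $X_{t+1}$ from the density proportional to $\xi(x)p_{s(x)}(\theta_t)$, and then draw $\theta_{t+1}\sim p_{s(X_{t+1})}$. The chain $(\theta_t)$ has transition operator $T$, and $\theta_t$ has density $T^tw_h$ with respect to $\bar p$.

We show by induction that the law of $\theta_t$ is contiguous to $p_h$ and that $Z_h(\theta_t)\xrightarrow d\mathcal N(0,(2t+1)I)$. This holds for $t=0$. If it holds for $t$, then (A.2) holds at $\theta_t$. So the conditional law of $U=G(h)^{1/2}(X_{t+1}-h)/\varepsilon$ is within $o_P(1)$ of $\mathcal N(Z_h(\theta_t),I)$ in total variation, and $U\xrightarrow d\mathcal N(0,(2t+2)I)$. Uniformly for bounded $U$, A1 shows that $Z_h(\theta_{t+1})-U$ is conditionally asymptotically standard normal. Also, for bounded $U$, A3 and Hölder's inequality give $P_{s(X_{t+1})}(B)\le CP_h(B)^{2/3}$ for every event $B$. This completes the induction.

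Since $T$ is a contraction on $L^3$, (A.1) gives, for $h,h'\in\mathcal H$,

$$Ew_{h'}(\theta_t)^2\le\|w_h\|_3\|w_{h'}\|_3^2\le C\varepsilon^{-2d}.\tag{A.4}$$

We may therefore take expectations in (A.3) at $\theta_t$. This yields

$$\varepsilon^d\langle w_h,T^tw_h\rangle=\lambda(h)E\phi\big((2t+1)^{1/2}Z\big)+o(1)=\lambda(h)\{4\pi(t+1)\}^{-d/2}+o(1).$$

For the last assertion, let $B=\{|\hat h-h'|<|h-h'|/2\}$. Since $P(\theta_t\in B)\to0$, (A.4) gives $\langle w_{h'}1_B,T^tw_h\rangle=o(\varepsilon^{-d})$. The remaining part is at most $\|w_h\|_2\|w_{h'}1_{B^c}\|_2$. Here $\|w_h\|_2^2\le C\varepsilon^{-d}$ and $\|w_{h'}1_{B^c}\|_2^2\le\|w_{h'}\|_3^{3/2}P_{h'}(B^c)^{1/2}=o(\varepsilon^{-d})$. $\square$

For $f\in L^2(\bar p)$ and $x\in\mathcal K_0$, let $F(x)$ and $S(x)$ be the mean and standard deviation of $f$ under $p_{s(x)}$. Then $\mathcal E(f)=\int S^2\xi$. The Cauchy–Schwarz inequality gives the following two bounds, the first with the help of A3:

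$$|E_hf-F(x)|\le CS(x)\quad\text{if }|x-h|=O(\varepsilon),\tag{A.5}$$

$$ES(X)\le Cr^{-d/2}\mathcal E(f)^{1/2}\quad\text{if }X\text{ has a density that is }O(r^{-d}).\tag{A.6}$$

Let $\int_{[x,y]}$ denote integration along the segment from $x$ to $y$ with respect to arc length in the metric $G$.

**Lemma 3.** *For each $\eta>0$ and all large $M$, for all $f\in L^2(\bar p)$ and $x,y\in\mathcal K_0$,*

$$|F(x)-F(y)|\le\frac{1+\eta}{\varepsilon}\int_{[x,y]}S+\eta\{S(x)+S(y)\}.$$

**Proof.** Let $p$ and $q$ be densities with $\int\sqrt{pq}=\cos\alpha$, $0\le\alpha<\pi/2$. Let $f$ have means $\mu_p,\mu_q$ and standard deviations $S_p,S_q$ under them. Since $(f-\mu_q)\sqrt q$ is orthogonal to $\sqrt q$ in $L^2(d\theta)$, we have $|\int(f-\mu_q)\sqrt{pq}|\le S_q\sin\alpha$. The same holds with $p$ and $q$ exchanged. Subtracting gives the known inequality (see Nishiyama (2020))

$$|\mu_p-\mu_q|\le(S_p+S_q)\tan\alpha .$$

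By A1 and A2, $\int\sqrt{p_sp_{s'}}=e^{-|u|^2/8}+o(1)$. For the skeleton points attached to the ends of a segment of $G$-length at most $\delta\varepsilon$, we thus have $\tan\alpha\le(e^{\delta^2/4}-1)^{1/2}+o(1)$. Fix $\delta$ so small that this is at most $(1+\eta)\delta/2\le\eta$ for large $M$.

Cut $[x,y]$ at arc lengths $(U+j)\delta\varepsilon$, $j=0,1,\dots$, where $U$ is uniform on $(0,1)$, and call the cut points $x_j$. Summing over the pieces gives

$$|F(x)-F(y)|\le(1+\eta)\delta\sum_jS(x_j)+\eta\{S(x)+S(y)\}.$$

Finally, $E\sum_jS(x_j)=(\delta\varepsilon)^{-1}\int_{[x,y]}S$. $\square$

### A.3. Test functions

The functions constructed here are bounded and do not depend on the design. All estimates are uniform in $s\in\mathcal K$ and $x\in\mathcal H$. Fix a grid $\mathcal G$ as in Section 2.3, and let $Q$ be the probability distribution on it proportional to $(\det G)^{1/2}$. Thus $Q(x)\sim\gamma^d\{\det G(x)\}^{1/2}/V$.

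*The case $d=1$.* Let $f=\chi(\hat h)$, where $\chi'$ is continuous with compact support. By A1,

$$E_sf=\chi(s)+o(1),\qquad\mathrm{Var}_sf\le\varepsilon^2\{\chi'(s)^2/G(s)+o(1)\}.\tag{A.7}$$

*The case $d=2$.* Take radii $\varepsilon^{1-\eta}\le r_-<r_+\le\varepsilon^\eta$, for some fixed $\eta>0$, with $D=\log(r_+/r_-)\to\infty$. Let $\chi(r)$ equal $\log(r_+/r)$ on $[r_-,r_+]$, $D$ below this interval, and $0$ above it. Put $f_x=\chi(|\hat h-x|_x)$ and $\varrho=|s-x|_x$.

Under $p_s$ we have $|\hat h-s|\le\varepsilon^{1-\eta/2}=o(r_-)$ outside an event of negligible probability. When this inequality holds, $f_x=\chi(\varrho)$ if $\varrho\notin[r_-/2,2r_+]$. If $\varrho$ is in that interval, then

$$|f_x-\chi(\varrho)|\le\Big|\log\frac{|\hat h-x|_x}{\varrho}\Big|\le\frac{\varepsilon}{\varrho}\{|e^\top Z_s|+o(1)|Z_s|\},$$

where $e=G(x)^{1/2}(s-x)/\varrho$ is a unit vector. Consequently $E_xf_x=D+o(1)$, $E_sf_x=o(1)$ when $\varrho>2r_+$, and

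$$\mathrm{Var}_sf_x\le\{1+o(1)\}\frac{\varepsilon^2}{\varrho^2}\,1\{r_-/2\le\varrho\le2r_+\}+\text{negligible}.\tag{A.8}$$

We compare the sum over $x$ with an integral in polar coordinates. We also use that $f_x\le L$ and that $f_x=0$ unless $|\hat h-x|\le C\varepsilon^\eta$. This gives

$$E_xf_x=D+o(1),\qquad\Big\|\sum_xQ(x)f_x\Big\|_\infty=o(1),\qquad\sup_s\sum_xQ(x)\mathrm{Var}_sf_x\le\bar v,\tag{A.9}$$

with $\bar v\sim2\pi\varepsilon^2D/V$. Note that $2D^2/\bar v\sim C_MD/L$.

*The case $d\ge3$.* Let $f_x=\chi(Z_x)$, where $\chi$ is continuous with compact support. Put

$$D=E\chi(Z),\qquad I(\chi)=\int\mathrm{Var}\,\chi(Z+u)\,du,\qquad u_x=G(s)^{1/2}(s-x)/\varepsilon .$$

By A1, $\mathrm{Var}_sf_x=\mathrm{Var}\,\chi(Z+u_x)+o(1)$ for bounded $u_x$, and

$$E_sf_x^2\le C_q(1+|u_x|)^{-q}\quad\text{for every }q.\tag{A.10}$$

The points $u_x$ lie on a lattice whose mesh tends to zero, and $\|\sum_xQ(x)f_x\|_\infty=O(\varepsilon^d)$. So (A.9) holds again, now with $\bar v\sim\varepsilon^dI(\chi)/V$.

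By Plancherel's theorem,

$$D=(2\pi)^{-d}\int\hat\chi(z)e^{-|z|^2/2}dz,\qquad I(\chi)=(2\pi)^{-d}\int|\hat\chi(z)|^2(1-e^{-|z|^2})\,dz.$$

Both are continuous in $\chi\in L^2(\mathbb R^d)$. For $\hat\chi(z)=e^{-|z|^2/2}(1-e^{-|z|^2})^{-1}1\{|z|>\delta\}$ they are equal, and as $\delta\downarrow0$ their common value tends to

$$(2\pi)^{-d}\int\frac{dz}{e^{|z|^2}-1}=\frac{\zeta(d/2)}{(4\pi)^{d/2}} .$$

Continuous functions with compact support are dense in $L^2$. So for any $\eta>0$ we can choose $\chi$ with $D>0$ and $2D^2/\bar v\ge(1-\eta)C_M$.

### A.4. Proof of Theorem 1

Lemma 2 gives $\varepsilon^dr_t\to\Lambda\{4\pi(t+1)\}^{-d/2}$ for each $t$. This proves (2.2). Since every $r_t$ is nonnegative, it also proves the lower bound in (2.3) for $d\ge3$. The upper bounds below have error terms that are uniform in $h,h'\in\mathcal H$, a fact we use later.

*Upper bound for $d\ge3$.* Let $\bar F$ be the Lebesgue average of $F$ over $\mathcal K_0$. Averaging Lemma 3 over $y$, in polar coordinates about $x$, gives

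$$|F(x)-\bar F|\le C\varepsilon^{-1}\int_{\mathcal K_0}S(z)|z-x|^{1-d}dz+S(x).$$

Split the kernel $|z|^{1-d}$ at radius $R\varepsilon$, where $R\ge1$. The inner part has $L^1$ norm $CR\varepsilon$, and the outer part has $L^2$ norm $C(R\varepsilon)^{1-d/2}$. By Young's inequality, every probability density $\mu$ on $\mathcal K_0$ satisfies

$$\Big|\int F\mu-\bar F\Big|\le C\mathcal E(f)^{1/2}\Big\{R\Big(\int\mu^2\Big)^{1/2}+R^{1-d/2}\varepsilon^{-d/2}\Big\}.$$

For $t\ge1$, let $\mu(x)=\xi(x)\langle w_{s(x)},T^{t-1}w_h\rangle$, which is the density of $X_t$. Then $\int F\mu=\langle T^tw_h,f\rangle$. By Lemma 2, for $M$ large depending on $t$,

$$\int\mu^2/\xi=\langle w_h,T^{2t-1}w_h\rangle\le C\varepsilon^{-d}t^{-d/2},$$

with $C$ not depending on $t$. Take $R=t^{1/2}$, do the same for $h'$, and subtract. We obtain

$$\sum_{j\ge2t}r_j=\sup_f\frac{\langle T^tw,f\rangle^2}{\mathcal E(f)}\le C\varepsilon^{-d}t^{1-d/2}.$$

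For $j<2t$ we use $r_j\le\langle w_h,T^jw_h\rangle+\langle w_{h'},T^jw_{h'}\rangle$, which holds because $T$ preserves positivity. Apply Lemma 2, and then let $t\to\infty$.

*Upper bound for $d=2$.* Let $U$ be uniform on the unit disc, and put $A=G(h)^{-1/2}$, $A'=G(h')^{-1/2}$ and $r=\max(\varepsilon,c|h-h'|)$. Choose $c$ so that the ellipses $|z-h|_h\le r$ and $|z-h'|_{h'}\le r$ lie in $\mathcal K_0$, and are disjoint whenever $r>\varepsilon$. Apply Lemma 3 along the path

$$h+\varepsilon AU\ \to\ h+rAU\ \to\ h'+rA'U\ \to\ h'+\varepsilon A'U,$$

use (A.5) at its two ends, and take expectations.

By (A.6), the vertex terms contribute at most $C\varepsilon^{-1}\mathcal E(f)^{1/2}$. So does the middle segment, because its length is $O(r)$ and the point at any fixed fraction along it has density $O(r^{-2})$.

For the first segment, the occupation density of $\{tU:\varepsilon\le t\le r\}$ under Euclidean arc length is, at a point $y$ with $|y|\le r$,

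$$\int_{\max(\varepsilon,|y|)}^r\frac{|y|}{t}\,\frac{dt}{\pi t^2}\le\frac1{2\pi\max(\varepsilon,|y|)}.$$

The expected integral of $S$ along that segment is therefore at most $\int SJ_h$, where

$$J_h(z)=\frac{\{1+\varpi(|z-h|)\}\{\det G(h)\}^{1/2}}{2\pi\max(\varepsilon,|z-h|_h)}\,1\{|z-h|_h\le r\}.$$

Here $\varpi$ accounts for the variation of $G$; it is bounded and $\varpi(0+)=0$. The region $|z-h|>1/L$ contributes $O(\log L)$ to $\int J_h^2/\xi$. Polar coordinates on the remaining region give $\int J_h^2/\xi\le\{\lambda(h)+o(1)\}L/(2\pi)$. The last segment is treated in the same way, and $\int J_hJ_{h'}=O(1)$. By the Cauchy–Schwarz inequality,

$$|E_hf-E_{h'}f|\le\varepsilon^{-1}\mathcal E(f)^{1/2}\Big[(1+\eta)\Big\{\frac{(\Lambda+o(1))L}{2\pi}\Big\}^{1/2}+C\Big].$$

Since $\eta$ is arbitrary and $L=\frac12\log M$, (2.1) gives the bound.

*Lower bound for $d=2$.* Take $r_-=\varepsilon^{1-\eta}$ and $r_+=\varepsilon^\eta$, so that $D=(1-2\eta)L$. Integrating (A.8) over the design gives $\mathcal E(f_h)\le\{1+o(1)\}2\pi\varepsilon^2D/\lambda(h)$. Let $f=\lambda(h)f_h-\lambda(h')f_{h'}$. For each $s$, one of the two terms has negligible variance, so $\mathcal E(f)\le\{1+o(1)\}2\pi\varepsilon^2D\Lambda$. Also $E_hf-E_{h'}f\sim D\Lambda$. Hence $\rho^2\ge\{1-o(1)\}D\Lambda/(2\pi\varepsilon^2)$. Let $\eta\downarrow0$.

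*The case $d=1$.* Suppose $h<h'$. Apply Lemma 3 to the segment from $h+\varepsilon U$ to $h'+\varepsilon U$, with $U$ uniform on $(-1,1)$. With (A.5) and (A.6), this gives

$$|E_hf-E_{h'}f|\le\mathcal E(f)^{1/2}\Big\{\frac{1+\eta}\varepsilon\Big(\int_{h-\varepsilon}^{h'+\varepsilon}G/\xi\Big)^{1/2}+C\varepsilon^{-1/2}\Big\},$$

which is the upper bound. For the lower bound, use (A.7) in (2.1), and let $\chi'$ approach $(G/\xi)1_{[h,h']}$ in $L^2$. $\square$

### A.5. Proof of Theorem 2

For a Jeffreys design, $\lambda\equiv V_0$, and when $d=1$ we have $\int_{\mathcal H}G/\xi=V_0V$. The uniform upper bounds just proved give the second assertion of (a). Letting $\mathcal K_0$ shrink to $\mathcal H$ bounds the infimum from above.

For the upper bound in (c), mix the Jeffreys density, with weight $1-\eta$, and a continuous density so large at $h'$ that $\lambda(h')\le\eta$. Then $\Lambda\le V_0/(1-\eta)+\eta$ for all $h\in\mathcal H$.

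The lower bounds rest on the following lemma.

**Lemma 4.** *Consider finitely many triples $(x_i,x_i',f_i)$, with $x_i,x'_i\in\mathcal H$ and $f_i$ bounded, and probability weights $q_i$. Let*

$$\Delta=\sum_iq_i(E_{x_i}f_i-E_{x'_i}f_i),\qquad v_*=\sup_{s\in\mathcal K}\sum_iq_i\mathrm{Var}_sf_i .$$

*Then $\max_i\rho^2(x_i,x_i')\ge\Delta^2/v_*$ for every design. Also $R_M\ge\Delta^2/v_*$, even if the supremum defining $R_M$ is restricted to these pairs.*

**Proof.** By (2.1) and the Cauchy–Schwarz inequality,

$$\Delta^2\le\Big\{\sum_iq_i\rho^2(x_i,x_i')\Big\}\Big\{\sum_iq_i\mathcal E(f_i)\Big\},$$

and the second factor is at most $v_*$.

For $R_M$ we use the van Trees argument (Gill and Levit (1995)). Let $g=\sum_it_if_i$, with $t$ in a cube on which $\|g\|_\infty\le\delta$. Give $t$ a smooth density $\Pi$ that vanishes on the boundary of the cube and has finite Fisher information. The quantity $b_i(t)=\log B^g(x_i,x_i')$ has derivative $\partial_ib_i=E^g_{x_i}f_i-E^g_{x_i'}f_i$. So $\sum_iq_i\partial_ib_i=\Delta+O(\delta)$, with $M$ fixed.

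For any sequential procedure, the score for $t_i$ is

$$N_i=\sum_{j=1}^n\{f_i(\theta_j)-E^g_{s_j}f_i\}.$$

This is a sum of martingale differences. Since $p^g_s\le e^{2\delta}p_s$, it follows that $\sum_iq_iE^gN_i^2\le ne^{2\delta}v_*$.

We may truncate $\hat b_i=\hat b(x_i,x_i')$ to the range of $b_i$. Under the joint law of $t$ and the draws, integration by parts in $t_i$ gives

$$E\{(\hat b_i-b_i)(N_i+\partial_i\log\Pi)\}=E\,\partial_ib_i .$$

Sum with weights $q_i$ and apply the Cauchy–Schwarz inequality to get

$$\sum_iq_iE(\hat b_i-b_i)^2\ge\frac{\{\Delta+O(\delta)\}^2}{ne^{2\delta}v_*+C_\Pi},$$

where $C_\Pi$ does not depend on $n$ or on the procedure. Multiply by $n$, and let $n\to\infty$ and then $\delta\downarrow0$. $\square$

For $d=1$, use a single triple, made of the endpoints of $\mathcal H$ and the function in (A.7) with $\chi'=G^{1/2}$ on $\mathcal K$. Then $|\Delta|\to V$ and $v_*\le\varepsilon^2\{1+o(1)\}$.

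For $d\ge2$, use the triples $(x,x',f_x-f_{x'})$ with weights $Q(x)Q(x')$. By (A.9), $\Delta=2D+o(1)$. Moreover,

$$\sum_{x,x'}Q(x)Q(x')\mathrm{Var}_s(f_x-f_{x'})=2\sum_xQ(x)\mathrm{Var}_sf_x-2\mathrm{Var}_s\Big\{\sum_xQ(x)f_x\Big\}\le2\bar v.$$

Lemma 4 gives the lower bound $\{1-o(1)\}2D^2/\bar v$. By Section A.3, its ratio to $C_M$ can be made to exceed any number less than one. This proves (a) and (b). For (c), the triples $(x,h',f_x)$ with weights $Q(x)$ give the bound $\{1-o(1)\}D^2/\bar v$. $\square$

### A.6. Proof of Theorem 3

We use the Sudakov–Fernique inequality (Adler and Taylor (2007, Theorem 2.2.3)). It states that if $X$ and $Y$ are centered Gaussian vectors with $E(X_i-X_j)^2\le E(Y_i-Y_j)^2$ for all $i,j$, then $E\max X_i\le E\max Y_i$. We also use that the maximum of $N$ independent standard normal variables has mean asymptotic to $(2\log N)^{1/2}$.

By symmetry, $W=2E\max_{\mathcal G}\mathbb G$. We must therefore show that the optimal value of $E\max_{\mathcal G}\mathbb G$ is asymptotic to $(dC_ML)^{1/2}$.

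For a Jeffreys design, Theorem 2(a) allows us to compare $\mathbb G$ with independent variables of variance $\{V_0/V+o(1)\}C_M/2$. Since $\log|\mathcal G|\sim dL$, this gives the upper bounds. For the lower bound, take an arbitrary design. The estimates that follow are uniform over designs.

*The case $d\ge3$.* Choose $\chi$ with $2D^2/\bar v\ge(1-\eta)C_M$. By (A.9), $\sum_xQ(x)\mathcal E(f_x)\le\bar v$. So the set on which $\mathcal E(f_x)\le(1+\eta)\bar v$ has $Q$-probability at least $\eta/(1+\eta)$. A maximal $\varepsilon^{1-\eta}$-separated subset of it has at least $c\varepsilon^{-d(1-\eta)}$ points.

For distinct $x,x'$ in this subset and any $s$, (A.10) shows that one of $E_sf_x^2$ and $E_sf_{x'}^2$ is negligible. Using $f_x-f_{x'}$ in (2.1) gives $\rho^2(x,x')\ge\{1-2\eta-o(1)\}C_M$. Compare with independent variables and let $\eta\downarrow0$.

*The case $d=2$.* We construct a tree of grid points on which the design is not too informative at any scale. Fix an integer $J\ge3$ and let $b=\lfloor\varepsilon^{-1/J}\rfloor$. For $j=1,\dots,J-2$, let $f_{x,j}$ be the test function with $r_-=Lb^{-j-1}$ and $r_+=b^{-j}/L$. These have a common $D\sim L/J$, and (A.9) holds with a common $\bar v$. Put $\beta=D^2/\bar v\sim C_M/(2J)$.

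Let $e_j(x)$ be the least positive multiple of $1/J$ that is at least $\mathcal E(f_{x,j})/\bar v$. The $Q$-mean of $\sum_je_j(x)$ is at most $(J-2)(1+1/J)<J-1$. Hence $\sum_je_j(x)\le J$ on a set of $Q$-probability at least $1/J$.

Call the half-open squares of the lattice $b^{-j}\mathbb Z^2$ the squares of level $j$, for $j=0,\dots,J-2$. Classify the points of the set just found by three features: the vector $(e_j(x))$, the square of level $0$ containing $x$, and the parities of the integer coordinates of the squares containing $x$ at each level. The number of classes is bounded in $M$, so some class has $Q$-probability at least $c$. On this class, $e_j(x)=e_j$ is constant, and points in different squares of level $j$ are at least $b^{-j}$ apart.

A square of level $J-2$ has $Q$-probability $O(b^{-2(J-2)})$, so the class meets at least $c_1b^{2(J-2)}$ such squares, for some $c_1>0$. Keep one point from each. Then repeatedly empty any occupied square of level less than $J-2$ that has fewer than $c_1b^2/J$ occupied subsquares at the next level. The number of points lost by emptying squares of level $j$ is at most

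$$b^{2j}\cdot\frac{c_1b^2}{J}\cdot b^{2(J-3-j)}=\frac{c_1b^{2(J-2)}}{J}.$$

There are only $J-2$ such levels, so some points survive. They are the leaves of a tree in which every internal node has at least $c_1b^2/J$ children.

Suppose that surviving points $x$ and $x'$ first lie in different squares at level $j$, and let

$$f=\sum_{i\ge j}\frac{f_{x,i}-f_{x',i}}{e_i}.$$

The annuli in (A.8) belonging to the different summands are disjoint, and $x'$ lies outside all the annuli about $x$, and conversely. Therefore

$$E_xf-E_{x'}f\sim2D\sum_{i\ge j}e_i^{-1},\qquad\mathcal E(f)\le\{2+o(1)\}\bar v\sum_{i\ge j}e_i^{-1},$$

and (2.1) gives $\rho^2(x,x')\ge\{2-o(1)\}\beta\sum_{i\ge j}e_i^{-1}$.

Attach independent standard normal variables to the squares. Let $N_j(x)$ be the one attached to the square of level $j$ containing $x$, and set

$$Y(x)=\sum_{j=1}^{J-2}(\beta/e_j)^{1/2}N_j(x).$$

Then $E\{Y(x)-Y(x')\}^2\le\{1+o(1)\}\rho^2(x,x')$ on the surviving points. Descend the tree, choosing at each step the child with the largest attached variable. Since $2\log(c_1b^2/J)\sim4L/J$, this shows that

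$$E\max Y\ge\{1-o(1)\}\Big(\frac{4\beta L}J\Big)^{1/2}\sum_je_j^{-1/2}\ge\{1-o(1)\}(2C_ML)^{1/2}\Big(1-\frac2J\Big)^{3/2}.$$

The last step uses Jensen's inequality and $\sum_je_j\le J$. Apply the Sudakov–Fernique inequality and let $J\to\infty$. $\square$

### A.7. Proof of Proposition 1

In both cases, let $\hat h$ be a measurable maximizer of $p_h(\theta)$ over $\mathcal K^+$.

(a) Under $p_s$, the vector $N=\varepsilon\{U-\nabla A(s)\}$ has cumulant generating function

$$K(z)=A(s+\varepsilon z)-A(s)-\varepsilon z^\top\nabla A(s)=\tfrac12z^\top G(s)z+o(1),$$

uniformly for bounded $z$. So $G(s)^{-1/2}N$ is asymptotically standard normal, with bounded exponential moments. We have $\log(p_{s+\varepsilon z}/p_s)=z^\top N-K(z)$, which gives A3. Strong convexity of $A$ gives $|\hat h-s|\le C\varepsilon|N|$. The likelihood equation therefore holds with probability tending to one, and it gives $Z_s=G(s)^{-1/2}N+o_P(1)$. This proves A1 and A2.

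(b) The derivative of $\log t_{v,\mu,\omega}(\psi)$ in $\psi$ is

$$-\frac{(v+1)(\psi-\mu)}{v\omega^2+(\psi-\mu)^2}.$$

This function and its first three derivatives in $h$ are bounded on $\mathcal K^+\times\mathbb R$. The posterior $p_{j,h}$ of $\psi_j$ is thus the $\mathcal N(y_j,\sigma_j^2)$ density tilted by a uniformly Lipschitz function. It follows that every exponential moment of $|\psi_j-y_j|$ is bounded uniformly in $j$ and $h$. It also follows that the first three derivatives of $\log p_{j,h}(\psi)$ in $h$ are bounded by $C(1+|\psi-y_j|)$.

The Fisher information of $p_{j,h}$ is bounded, continuous in $(y_j,\sigma_j)$, and uniformly Lipschitz in $h$. It is positive definite, because no nontrivial combination of the $t$ scores is constant. Indeed, the score for $v$ is the only unbounded one, the score for $\mu$ is odd about $\mu$, and the score for $\omega$ is even and nonconstant. So the average information converges uniformly to a continuous positive definite $G$.

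Let $\mathcal L(h)=M^{-1}\sum_j\log p_{j,h}(\psi_j)$ and $\bar{\mathcal L}=E_s\mathcal L$. A positive fraction of the pairs $(y_j,\sigma_j)$ lie in a fixed compact set. For these pairs, identifiability and positive information bound the Kullback–Leibler divergence between $p_{j,s}$ and $p_{j,h}$ below by $c|h-s|^2$. Hence $\bar{\mathcal L}(s)-\bar{\mathcal L}(h)\ge c|h-s|^2$, and since $\mathcal L(\hat h)\ge\mathcal L(s)$,

$$c|\hat h-s|\le\sup_{\mathcal K^+}|\nabla(\mathcal L-\bar{\mathcal L})|.$$

For $q>\max(d,2)$, Sobolev's inequality bounds the $q$th power of the right side by a constant times the integrated $q$th powers of the first and second derivatives of $\mathcal L-\bar{\mathcal L}$. By the Marcinkiewicz–Zygmund inequality, these have expectation $O(\varepsilon^q)$. This gives the moment bounds in A1. Taylor expansion and Lyapunov's central limit theorem give the rest of A1, and A2.

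Finally, $\kappa_j=p_{j,s'}/p_{j,s}-1$ has mean zero under $p_s$ and satisfies $|\kappa_j|\le C|s'-s|e^{C|\psi_j-y_j|}$. So $E_s(1+\kappa_j)^3\le1+C|s'-s|^2$, and multiplying over $j$ gives A3. $\square$
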